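# The Exact Price of Noise in Bellman Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deterministic dynamics, the optimal robustness of many temporal logic tasks can be computed from a graph of min–max Bellman equations. Under noise, the same equations are solved with an expected next-state Value, and every node can then err at every step. We ask how far these errors accumulate, and answer for every task in linear temporal logic. Scale the predicates to $[0,1]$. All graphs that are correct on binary predicates turn out to return the same Value $v$ on all predicates. **We prove that the resulting policy loses at most the binary entropy $-v\ln v-(1-v)\ln(1-v)$ in expected robustness, whatever the size of the graph or the system.** More precisely, two indices of the task determine the exact range of the true Value. For a single Until, no graph improves on the worst-case loss $\ln 2$. The known any-order and recurrence graphs are correct on binary predicates. The known graph for a chain of $N$ Untils is not: it can report nearly $0$ for a task that is satisfied almost surely, and any constant-factor repair needs $2^{\Omega(N)}$ Values.

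## I. Introduction and Related Work

Sharpless, So, Hirsch, Herbert and Fan [1] decompose the Value of a temporal logic (TL) task into a graph of Avoid and Reach-Avoid Values [2], [3]. Their proofs assume deterministic dynamics, and they note that an expectation breaks the underlying algebra. Yet noise is present wherever the graph is used. Their own Delivery task respawns its targets at random, and their algorithm trains stochastic policies.

An any-order task with $N$ targets has about $2^N$ Values, each feeding on others over an infinite horizon. *Do the errors of these Values compound, and what property of the task decides their size?*

**Value Decomposition.** The decompositions of [1] extend the two-objective results of [4]. Later work constructs optimal policies for them [5] and treats two objectives under an adversarial disturbance [6]. These exactness results do not concern random transitions.

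**Extremal Objectives under Noise.** Expected robustness is a standard objective for learning with TL [7]. De Alfaro et al. [8] distinguish a path semantics from a fixed-point semantics for quantitative branching-time logic, and show that the two differ on probabilistic systems. The same discrepancy motivates state augmentation in max-reward reinforcement learning [9]. To our knowledge, its size has not been determined for composite tasks.

**Prophet Inequalities.** The closest quantitative result is due to Hill and Kertz [10], with martingale antecedents in [11], [12]. They find the exact range of the expected maximum of a bounded sequence, given its optimal stopping value. In our terms, this is the task $\mathsf F\mathsf r$ without control. We use their inequality and adapt its extremal martingale. Our contribution is the passage to all tasks, with control, together with the invariants that select the sharp constants.

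**Automata for MDPs.** Correctness on binary predicates is the good-for-MDPs property of Hahn et al. [13]. Schewe, Tang and Zhanabekova [14] show that it is decidable and can cost exponentially many states. We determine what this Boolean property guarantees for real-valued predicates.

## II. Contributions

1. We show that every task has a canonical decomposed Value under noise. It is the largest Value of any graph for the task, and the any-order and recurrence graphs of [1] compute it (Thm. 1).

2. We define the reach and avoid indices of a task and prove that they give the exact gap between the decomposed and true Values. This yields the entropy bound on regret, and its optimality (Thms. 2, 3).

3. We show that chains of Untils lose their linear-size decomposition under noise (Thm. 4). We also show that, for a single Until, binary predicates minimize worst-case regret among all monotone reshapings (Thm. 5).

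## III. Preliminaries

Consider a finite Markov decision process (MDP) with states $\mathcal X$, actions $\mathcal A$ and kernel $P(\cdot\mid x,a)$. A Markov chain is an MDP with one action. Each of finitely many atoms $\mathsf r$ has a predicate function $r:\mathcal X\to[0,1]$. Predicates are *binary* if they take values in $\{0,1\}$.

A *task* $\mathsf p$ is a formula built from atoms and $\top$ with $\wedge,\vee,\mathsf X,\mathsf F,\mathsf G,\mathsf U$. Every formula of linear TL has this form once negations are pushed inward and each $\neg\mathsf r$ is treated as a new atom with predicate $1-r$. The robustness $\rho=\rho[\mathsf p]$ of a trajectory evaluates $\top$ as $1$, $\wedge$ and $\mathsf G$ by minima, $\vee$ and $\mathsf F$ by maxima, and $\mathsf X$ by a shift. As in [1], Until includes the arrival time:
$$\rho[\mathsf p\,\mathsf U\,\mathsf p'](t)=\max_{s\ge t}\min\Big\{\rho[\mathsf p'](s),\ \min_{t\le u\le s}\rho[\mathsf p](u)\Big\}.$$

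A *letter* is a set of atoms. Let $\Sigma$ be the set of letters, $\mathbf 0$ the empty letter and $\mathbf 1$ the full letter. The words satisfying $\mathsf p$ form an $\omega$-regular language $L\subseteq\Sigma^\omega$. This language is *upward closed*, meaning that enlarging letters preserves membership. We exclude the trivial cases $L=\emptyset$ and $L=\Sigma^\omega$.

Predicates take finitely many values, so induction on $\mathsf p$ gives, for $\lambda\in(0,1]$,
$$\rho\ge\lambda\iff y^\lambda\in L,\qquad y^\lambda_t:=\{\mathsf r: r(x_t)\ge\lambda\}.\tag{1}$$

For a finite word $u$, the *residual* $u^{-1}L:=\{z:uz\in L\}$ is what remains of the task after $u$. There are finitely many residuals, and each is upward closed.

## IV. Problem Formulation

The true Value is
$$V^*(x):=\sup_\pi\mathbb E^\pi_x\,\rho,$$
where $\pi$ ranges over history-dependent randomized policies. We compare it with the Values produced by graphs of the following kind.

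**Definition 1.** A *Value graph* $G$ has finitely many nodes and edges, and a root. Every node has an outgoing edge. Each edge carries a *guard* $\sigma\in\Sigma$ and an integer priority. An infinite path is *accepting* if the largest priority it sees infinitely often is even. It *reads* a word $w$ if its guards satisfy $\sigma_t\subseteq w_t$ for all $t$. We call $G$ a graph *for* $\mathsf p$ if $L$ is the set of words read by accepting paths from the root.

The Bellman equations of $G$ are
$$V_n(x)=\max_{n\xrightarrow{\sigma}n'}\min\{r_\sigma(x),\,V^+_{n'}(x)\},\qquad V^+(x):=\max_a\sum_{x'}P(x'\mid x,a)\,V(x'),\tag{2}$$
where $r_\sigma:=\min_{\mathsf r\in\sigma}r$ and $r_{\mathbf 0}:=1$.

The graphs of [1] have this form.

- An Avoid node, $V=\min\{q,V^+\}$, is a self-loop of priority 2. A finished task is the case of an empty guard.
- A Reach-Avoid node, $V=\min\{q,\max\{\tilde r,V^+\}\}$, has a self-loop of priority 1. Its other edges arise by substituting the children's equations into the target $\tilde r$ and distributing min over max.
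- In a recurrence loop, the edges that advance to the next target have priority 2.

Equations (2) can have many solutions. We select one with the usual game interpretation of nested fixed points [15].

**Definition 2.** At position $(x,n)$, the *controller* picks an edge $n\xrightarrow{\sigma}n'$ and an action $a$. An *opponent* may stop the game, which pays the controller $r_\sigma(x)$. Otherwise play moves to $(x',n')$ with $x'\sim P(\cdot\mid x,a)$. An unstopped play pays $1$ if its path is accepting and $0$ if not.

Let $\hat V^G_n(x)$ be the value of this game, and call its root entry $\hat V^G(x)$ the *decomposed Value*. A *decomposed policy* $\hat\pi$ is a deterministic memoryless controller strategy that is optimal from every position. It acts on the MDP with the current node as its memory. Its *regret* is $V^*(x)-\mathbb E^{\hat\pi}_x\rho$.

Decomposed policies exist. The functions $\hat V^G_n$ solve (2) and are monotone in the predicates. For Avoid and Reach-Avoid nodes, they are the limits of the discounted equations used in [1] (Appendix E).

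## V. Expectation versus Decomposition

Suppose the dynamics are deterministic. An action sequence together with an accepting path guarantees the controller $\min_t r_{\sigma_t}(x_t)$. By (1), the best path gives $\rho$. Hence $\hat V^G=V^*$ for every graph. A single coin toss breaks this identity.

**Remark 1.** Let $r(x_0)=1/2$, and let the next state be absorbing, with $r=0$ or $r=1$ equally likely. The Reach and Avoid equations both return $1/2$. However, $V^*[\mathsf F\mathsf r]=3/4$ and $V^*[\mathsf G\mathsf r]=1/4$.

An Until contains both effects, so its errors have no fixed sign.

## VI. Results

We first show that the decomposed Value does not depend on the graph, provided the graph is correct on binary predicates. We then compute its distance from the true Value. Longer proofs are in the Appendix.

### A. A Canonical Decomposed Value

**Definition 3.** A graph $G$ for $\mathsf p$ is *binary-exact* if $\hat V^G=V^*$ on every finite MDP with binary predicates.

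With binary predicates, let $b_t$ be the set of atoms true at time $t$. The *checking opponent* stops at the first guard not contained in $b_t$. Against this opponent, the payoff is the indicator that the path is accepting and reads $b$. On that event, every other opponent also pays $1$. Thus
$$\hat V^G=\max\ \mathbb P(\text{the path is accepting and reads }b)\ \le\ V^*,\tag{3}$$
where the maximum is over controller strategies.

**Lemma 1.** *The following graphs are binary-exact:*

1. *any deterministic parity automaton $D$ for $L$, with its letters as guards;*
2. *the graphs of [1, Thms. 2, 3, 5] for*
$$\bigwedge_{i\in\mathcal I}(\mathsf q_i\,\mathsf U\,\mathsf r_i)\ \wedge\ \mathsf G\bigwedge_{j\in\mathcal J}(\mathsf q_j\,\mathsf U\,\mathsf r_j)\ \wedge\ \mathsf G\mathsf q;\tag{4}$$
3. *the Reach-Stay graph of [1] for $\mathsf{FG}\mathsf q$.*

*Proof.* Fix any policy. By (3), it suffices to choose edges online so that the path accepts and reads $b$ with probability arbitrarily close to $\mathbb P(b\in L)$.

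In case 1, $D$ is a graph for $\mathsf p$ because $L$ is upward closed. Take the edge with guard $b_t$.

In case 2, a node records either the pending set $S\subseteq\mathcal I$ or the current target of the loop. Remove each $i$ from $S$ as soon as $\mathsf r_i$ holds. Afterwards, advance around the loop whenever the current target holds. This succeeds on every $b\in L$.

In case 3, enter the Avoid node at a fixed time $T$, and let $T\to\infty$. ∎

**Theorem 1.** *Let $G$ and $G'$ be graphs for $\mathsf p$, with $G$ binary-exact. Then $\hat V^G\ge\hat V^{G'}$ on every finite MDP, for all predicates in $[0,1]$.*

The proof is in Appendix B. Every task has a deterministic parity automaton [17], so binary-exact graphs exist, and they all return the same Value. We write it as $\hat V$.

### B. The Price of Noise

The gap between $\hat V$ and $V^*$ is governed by how often a different letter would have changed the remaining task.

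**Definition 4.** For a word $w$, put $K_t:=w_{<t}^{-1}L$. Position $t$ is

- *improvable* if $K_{t+1}\ne\mathbf 1^{-1}K_t$ and $K_{t+1}\neq\emptyset$;
- *spoilable* if $K_{t+1}\ne\mathbf 0^{-1}K_t$ and $K_{t+1}\neq\Sigma^\omega$.

The *reach index* $k^+$ is the supremum, over all words, of the number of improvable positions. The *avoid index* $k^-$ is defined likewise with spoilable positions.

Both properties depend only on a transition of the finite automaton of residuals. Each index is therefore a longest-path quantity in that automaton. It is infinite exactly when a counted transition lies on a cycle.

For $v\in[0,1]$, define
$$h_0(v):=0,\qquad h_k(v):=kv\,(1-v^{1/k}),\qquad h_\infty(v):=-v\ln v.$$
These functions are concave, and $h_k\uparrow h_\infty$ as $k\to\infty$.

**Theorem 2.** *Take any task, binary-exact graph, finite MDP and initial state $x$, and put $v:=\hat V(x)$. Every decomposed policy satisfies*
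$$v-h_{k^-}(1-v)\ \le\ \mathbb E^{\hat\pi}_x\rho\ \le\ V^*(x)\ \le\ v+h_{k^+}(v).\tag{5}$$
*In particular, its regret is at most*
$$h_{k^+}(v)+h_{k^-}(1-v)\ \le\ -v\ln v-(1-v)\ln(1-v)\ \le\ \ln 2.$$
*The first inequality of (5) holds for every graph $G$ for $\mathsf p$, with $v=\hat V^G(x)$.*

*Proof.* Fix any policy. Lemma 3 builds from $D$ a $[0,1]$-valued supermartingale $M$ with $M_0=\hat V^D(x)$. This equals $v$ by Thm. 1. By Lemma 4, $\rho$ is at most the maximum of $M$ over $k^++1$ ordered stopping times, or at most $\sup_tM_t$ if $k^+=\infty$. The sampled sequence is a supermartingale, so its optimal stopping value is at most $v$. The Hill–Kertz inequality (P2) gives $\mathbb E\rho\le v+h_{k^+}(v)$.

Now run $\hat\pi$ in any graph $G$. Lemma 2 gives a submartingale $M$ with $M_0=\hat V^G(x)$. By Lemma 4, $\rho$ is at least the minimum of $M$ over $k^-+1$ ordered stopping times, or at least $\inf_tM_t$ if $k^-=\infty$. Applying (P2) to $1-M$ gives $\mathbb E(1-\rho)\le 1-v+h_{k^-}(1-v)$. ∎

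The proof shows why the errors do not compound. A trajectory that passes through many nodes still carries a single bounded sub- or supermartingale. The maximal inequality is therefore paid once for the whole graph.

The next result shows that both ends of (5) are correct for each individual task. Call a letter $\sigma^\circ$ *idle* if $(\sigma^\circ)^{-1}L=L$. In (4), the set of all safety atoms is idle.

**Theorem 3.** *Fix a task and $v\in(0,1)$.*

1. *Let $k\le k^+$ and $l\le k^-$ be finite. For every $u\in[v-h_l(1-v),\,v+h_k(v)]$, some finite Markov chain has $\hat V=v$ and $V^*=u$.*
2. *Suppose the task has an idle letter. For every binary-exact graph, the supremum of the regret over MDPs with $\hat V=v$ is $h_{k^+}(v)+h_{k^-}(1-v)$.*
3. *Every Value graph for $\mathsf q\,\mathsf U\,\mathsf r$, binary-exact or not, has worst-case regret at least $\ln2$.*

The proof is in Appendix C. Maximizing $h_k$ over $v$ gives a classification.

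**Corollary 1.** *Let $k:=\max\{k^+,k^-\}$. The supremum of $|V^*-\hat V|$ over finite MDPs is $(k/(k+1))^{k+1}$, read as $1/e$ when $k=\infty$. It is thus one of*
$$0,\quad \tfrac14,\quad \tfrac8{27},\quad \tfrac{81}{256},\quad\dots,\quad \tfrac1e.$$
*The decomposition is exact on all finite MDPs if and only if $k^+=k^-=0$.*

The table lists examples with distinct atoms.

| Task | $k^+$ | $k^-$ | $\sup(V^*-\hat V)$ | $\sup(\hat V-V^*)$ |
|---|---|---|---|---|
| $\bigwedge_j\mathsf{GF}\mathsf r_j$, or $\mathsf{FG}\mathsf q$ | $0$ | $0$ | $0$ | $0$ |
| $\mathsf r\vee\mathsf X\mathsf r\vee\dots\vee\mathsf X^T\mathsf r$ | $T$ | $0$ | $(T/(T+1))^{T+1}$ | $0$ |
| $\bigwedge_i\mathsf F\mathsf r_i$ | $\infty$ | $0$ | $1/e$ | $0$ |
| $\mathsf G\mathsf q$, or $\mathsf G\bigwedge_j(\mathsf q_j\mathsf U\mathsf r_j)$ | $0$ | $\infty$ | $0$ | $1/e$ |
| $\mathsf q\,\mathsf U\,\mathsf r$, or (4) with $\mathcal I\ne\emptyset$ | $\infty$ | $\infty$ | $1/e$ | $1/e$ |

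The any-order task with $2^N$ Values therefore has exactly the worst case of a single Until. For example, a decomposed Value of $0.99$ certifies regret below $0.06$ for every $N$.

### C. Chains of Untils

Not every graph produced by the rules of [1] is binary-exact. Let $\mathsf p_0:=\mathsf r$ and $\mathsf p_N:=\mathsf q_N\,\mathsf U\,\mathsf p_{N-1}$. The right-Until rule of [1] gives a chain of $N$ Reach-Avoid nodes,
$$V_i=\min\{q_i,\max\{V_{i-1},V_i^+\}\},\qquad V_0=r.\tag{6}$$

**Theorem 4.**

1. *For every $\varepsilon\in(0,1)$, there is a three-state Markov chain with binary predicates on which $V^*[\mathsf p_2]=1$ and (6) returns $\varepsilon$.*
2. *For even $N\geq 2$, there is a Markov chain with binary predicates and $V^*[\mathsf p_N]=1$ on which every $s$-node graph for $\mathsf p_N$ has*
$$\hat V^G\le\frac{2(\log_2s+2)}{N}.$$

The proof is in Appendix D. Guaranteeing $\hat V^G\ge cV^*$ thus takes at least $2^{cN/2-2}$ nodes.

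The cause is that (6) must commit to a safety constraint before seeing which one will continue to hold. Visiting targets in order under one common constraint does not have this defect, since advancing as early as possible is then harmless.

### D. Dense versus Sparse Predicates

For deterministic dynamics, [1] observes that predicates can be reshaped without changing the task, and mostly uses binary ones. Under noise, this choice affects regret.

Let $g:[0,1]\to[0,1]$ be nondecreasing, with $g(0)=0$ and $g(1)=1$. Compute a decomposed policy from the predicates $g\circ r$ in a binary-exact graph, and score it by the *original* robustness.

**Theorem 5.** *If $g$ is the indicator of $[1/2,1]$, the regret is at most $1/2$ for every task and MDP. For $\mathsf q\,\mathsf U\,\mathsf r$, every $g$ has worst-case regret at least $1/2$.*

*Proof.* Let $s:=\sup_\pi\mathbb P^\pi(\rho\ge1/2)$. By (1), (3) and binary exactness, the policy for the indicator attains $s$. It therefore earns at least $s/2$. No policy earns more than $s+(1-s)/2$, which proves the first claim.

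For the second claim, fix a small $\varepsilon>0$. Choose $c<c'\le c+2\varepsilon$ with $g(c)<1/2\le g(c')$. Describe states by their pair $(q,r)$, and let $(1,1)$ and $(0,0)$ be absorbing. From the initial state $(1,0)$, offer two actions.

- The first leads to $(1,c)$, then to $(1,1)$ with probability $1/2-\varepsilon$ and to $(0,0)$ otherwise.
- The second leads to $(c',0)$, then to $(1,1)$ or $(0,0)$ with equal probability.

The reshaped Reach-Avoid Values are $\max\{g(c),1/2-\varepsilon\}<1/2$ and $\min\{g(c'),1/2\}=1/2$. By Thm. 1, every binary-exact graph therefore takes the second action, which earns $c'/2$. The first earns at least $(1+c)/2-\varepsilon$. The regret is at least $1/2-2\varepsilon$. ∎

Since $1/2<\ln2$, sparse predicates have a better worst case than dense ones even when the objective is the dense robustness.

## VII. Discussion and Limitations

*1. Placement of the Expectation:* Sampled backups put the expectation outside the min and max of (2). The resulting Value is $\max_a\mathbb E\,\hat V(x,x')$, computed in the MDP whose states are pairs $(x_t,x_{t+1})$ carrying the predicates of $x_t$. Since $h_k$ is concave, Jensen's inequality shows that (5) still holds.

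*2. Small Noise:* The extremal systems are very noisy. In general, $\rho\ge\inf_tM_t$ under $\hat\pi$, with $M$ as in Lemma 2. Doob's decomposition and $L^2$ inequality then give
$$\mathbb E^{\hat\pi}\rho\ge v-2\Big(\mathbb E\sum_t\operatorname{Var}(M_{t+1}\mid\mathcal F_t)\Big)^{1/2}.$$
This recovers the deterministic guarantee when the variances vanish.

*3. Scope:* The results concern finite MDPs and exact solutions of (2), and do not include function approximation error. Sharpness assumes that the predicates can be chosen independently. If they are tied, as $r$ and $1-r$ are, then (5) remains valid but may not be tight.

## VIII. Conclusion

Under noise, each task has one decomposed Value shared by all graphs that are correct on binary predicates. Its reach and avoid indices determine how far that Value can lie from the truth. The regret of its policy is at most the binary entropy of the Value, regardless of the size of the graph. Correctness on binary predicates is therefore the property to check before using a decomposition in a stochastic environment.

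# Appendix

## Useful Properties and Notation

Let $\mathcal F_t$ be the history up to and including $x_t$. A bounded sub- or supermartingale $M$ has an almost sure limit $M_\infty$, and optional stopping applies to it at possibly infinite stopping times. We also use Lévy's zero–one law, $\mathbb P(E\mid\mathcal F_t)\to 1_E$, and two published results.

**(P1)** [16] In a finite turn-based stochastic parity game, both players have deterministic memoryless strategies that are optimal from every position.

The game of Def. 2 is of this kind. A terminal payoff $c$ is a random move to a winning sink with probability $c$, and to a losing sink otherwise.

**(P2)** [10] Let $Y_0,\dots,Y_k$ be $[0,1]$-valued random variables, or an infinite such sequence if $k=\infty$. If $\mathbb EY_J\le v$ for every stop rule $J$, with $v\le1$, then $\mathbb E\sup_jY_j\le v+h_k(v)$.

Hill and Kertz state this with $v$ equal to the optimal stopping value. The form above follows because $v+h_k(v)$ is nondecreasing. The case $k=0$ is trivial.

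## A. Martingales along the Graph

**Lemma 2.** *Run a decomposed policy of any graph $G$ for $\mathsf p$, without stopping. Let $n_t$ be its nodes, $w_t$ its guards, and $M_t:=\hat V^G_{n_t}(x_t)$. Then $M$ is a submartingale and, almost surely,*
$$r_{w_t}(x_t)\ge M_t\ \text{ for all }t,\qquad M_\infty\le 1_{\{w\in L\}}.$$

*Proof.* From $(x_t,n_t)$, the policy earns at least $M_t$ against every opponent. We consider three opponents.

- One who stops immediately gives $r_{w_t}(x_t)\ge M_t$.
- One who continues once and then plays optimally gives $\mathbb E[M_{t+1}\mid\mathcal F_t]\ge M_t$.
- One who never stops gives $\mathbb P(\text{accepting}\mid\mathcal F_t)\ge M_t$, since acceptance ignores finite prefixes.

An accepting path reads its own word of guards, so acceptance implies $w\in L$. Lévy's law completes the proof. ∎

For the opposite bound, we follow an arbitrary policy through $D$ and choose guards with a moving threshold.

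**Lemma 3.** *Fix any policy and start $D$ at its root. Put $M_t:=\hat V^D_{n_t}(x_t)$ until this first equals $1$, and $M_t:=1$ from then on. Let*
$$w_t:=\{\mathsf r:r(x_t)>M_t\},$$
*and let $n_{t+1}$ be the $w_t$-successor of $n_t$. Then $M$ is a supermartingale and $M_\infty\ge 1_{\{w\in L\}}$ almost surely.*

*Proof.* Suppose $M_t<1$. Then $r_{w_t}(x_t)>M_t$, including when $w_t$ is empty. By (2),
$$\min\{r_{w_t}(x_t),\,(\hat V^D_{n_{t+1}})^+(x_t)\}\le M_t.$$
The second term must therefore be at most $M_t$. This gives $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t$, which is trivial when $M_t=1$.

Fix an optimal opponent from (P1). It does not stop on the edge with guard $w_t$ while $M_t<1$, because stopping would pay more than the value of the position.

Let $E$ be the event that $M$ reaches $1$ or the path is accepting. From a history with $M_t<1$, let the controller follow the given policy and these guards until $M$ reaches $1$, and play optimally afterwards. Against the fixed opponent, this earns $\mathbb P(E\mid\mathcal F_t)$. Hence $\mathbb P(E\mid\mathcal F_t)\le M_t$, and this also holds when $M_t=1$.

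Lévy's law gives $1_E\le M_\infty$. Since $D$ is deterministic, its path is accepting exactly when $w\in L$. ∎

The next lemma is where the indices enter.

**Lemma 4.** *The following hold almost surely.*

1. *In Lemma 3, $\rho\le\sup_tM_t$. If $k=k^+$ is finite, there are stopping times $\tau_0\le\dots\le\tau_k\le\infty$ with $\rho\le\max_jM_{\tau_j}$.*
2. *In Lemma 2, $\rho\ge\inf_tM_t$. If $k=k^-$ is finite, there are stopping times $\tau_0\le\dots\le\tau_k\le\infty$ with $\rho\ge\min_jM_{\tau_j}$.*

*Proof.* Put $K_t:=w_{<t}^{-1}L$. Note that $K_{t+1}$ is determined by $\mathcal F_t$.

*1. Upper bound.* Suppose $\rho>\sup_tM_t$, and let $y:=y^\rho$. Then $y\in L$ by (1), and $y_t\subseteq w_t$ for all $t$. So $w\in L$ and $M_\infty=1$, a contradiction.

Now let $k=k^+$ be finite. *Mark* time $t$ if $K_{t+1}\ne\mathbf 1^{-1}K_t$. A marked time is either improvable or has $K_{t+1}=\emptyset$. In the latter case no later time is marked. There are thus at most $k+1$ marked times. Let $\tau_0,\dots,\tau_k$ list them in order, padded with $\infty$.

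Suppose $\rho>\max_jM_{\tau_j}$, and again let $y:=y^\rho\in L$. We claim that $y_{\ge t}\in K_t$ for all $t$. This holds at $t=0$. If it holds at $t$, then $y_{\ge t+1}\in y_t^{-1}K_t$, and there are two cases.

- If $t$ is marked, then $M_t<\rho$. So $y_t\subseteq w_t$, and $y_t^{-1}K_t\subseteq K_{t+1}$.
- If $t$ is unmarked, then $y_t^{-1}K_t\subseteq\mathbf 1^{-1}K_t=K_{t+1}$.

This proves the claim. In particular, no $K_t$ is empty. At most $k$ times are then marked, so $\tau_k=\infty$ and $M_\infty<\rho$.

Hence $y_t\subseteq w_t$ for all $t$ from some $T$ on. Since $y_{\ge T}\in K_T$, upward closure gives $w_{\ge T}\in K_T$. Thus $w\in L$ and $M_\infty=1$, contradicting $M_\infty<\rho$.

*2. Lower bound.* Suppose $\rho<\lambda<\inf_tM_t$. Then $M_\infty>0$, so $w\in L$. Also $w_t\subseteq y^\lambda_t$ for all $t$. Thus $y^\lambda\in L$, contradicting (1).

Now let $k=k^-$ be finite. Mark $t$ if $K_{t+1}\ne\mathbf 0^{-1}K_t$. A marked time is either spoilable or has $K_{t+1}=\Sigma^\omega$, after which no time is marked. Define $\tau_0,\dots,\tau_k$ as before.

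Suppose $\rho<\lambda<\min_jM_{\tau_j}$, and let $y:=y^\lambda\notin L$. At marked times $y_t\supseteq w_t$, and at unmarked times $K_{t+1}=\mathbf 0^{-1}K_t$. In both cases $K_{t+1}\subseteq y_t^{-1}K_t$. By induction, $y_{\ge t}\notin K_t$ for all $t$.

So no $K_t$ equals $\Sigma^\omega$. It follows that $\tau_k=\infty$ and $M_\infty>\lambda$. Then $w\in L$, and $w_t\subseteq y_t$ from some $T$ on. This gives $y_{\ge T}\in K_T$, a contradiction. ∎

## B. Proof of Theorem 1

Run a decomposed policy $\hat\pi'$ of $G'$, with nodes $n'_t$, guards $w_t$ and submartingale $M$ as in Lemma 2. The pairs $(x_t,n'_t)$ form a finite Markov chain. Give this chain binary predicates by declaring exactly the atoms of $w_t$ true. Its true Value is $\mathbb P(w\in L)$.

By binary exactness and (3), there is a deterministic online choice of edges in $G$ whose path accepts and reads $w$ with probability $\mathbb P(w\in L)$. That event is contained in $\{w\in L\}$, so the two events agree almost surely.

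Let $\zeta$ be the first time a chosen guard is not contained in $w_t$. On $\{\zeta\le t\}$ we have $w\notin L$ almost surely. On this event, therefore, $M_t\le\mathbb E[M_\infty\mid\mathcal F_t]=0$.

Now play the game of $G$ on the original MDP with the original predicates. The controller simulates $n'_t$, takes the actions of $\hat\pi'$, and takes the edges just described. Let $\tau$ be the time at which an optimal opponent stops. The payoff is at least $M_\tau$ in each of three cases.

- If $\tau<\zeta$, the guard is contained in $w_\tau$. The payoff is at least $r_{w_\tau}(x_\tau)\ge M_\tau$.
- If $\zeta\le\tau<\infty$, then $M_\tau=0$.
- If $\tau=\infty$, the payoff is at least $1_{\{w\in L\}}\ge M_\infty$.

By optional stopping, $\hat V^G\ge\mathbb EM_\tau\ge M_0=\hat V^{G'}$. ∎

## C. Proof of Theorem 3

We start from a binary chain that succeeds with probability $v$. We then replace selected predicate values by the conditional probability of success. This moves $V^*$ and leaves $\hat V$ fixed.

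All continuation words below are chosen ultimately periodic, which makes the chains finite. This is possible because every nonempty $\omega$-regular language contains such a word.

### C.1 An Underestimated Chain

Let $1\le k\le k^+$ be finite. Choose a word $w$ with improvable positions $t_1<\dots<t_k$, and choose
$$z_j\in\mathbf 1^{-1}K_{t_j}\setminus K_{t_j+1},\qquad z\in K_{t_k+1}.$$
Put $\beta:=v^{1/k}$. The chain spells $w_0,w_1,\dots$ along a spine of distinct states. After position $t_j$, it exits with probability $1-\beta$ and then spells $z_j$. If it passes all $k$ exits, it spells $z$.

The resulting word $b$ lies in $L$ exactly when no exit occurs. Consider the martingale $Z_t:=\mathbb P(b\in L\mid\mathcal F_t)$. It starts at $v$ and equals $m_j:=\beta^{k-j+1}$ at spine position $t_j$.

At each spine position $t_j$, raise the predicates of the atoms outside $w_{t_j}$ from $0$ to $m_j$.

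*Decomposed Value.* Monotonicity and binary exactness give $\hat V\ge v$. Conversely, let the opponent stop at the first time $\tau$ at which the guard is not contained in $b_\tau$. Stopping pays $m_j$ at spine position $t_j$ and $0$ elsewhere. An unstopped play pays at most $1_{\{b\in L\}}$. The payoff is thus at most $Z_\tau$, and $\hat V=v$.

*True Value.* Suppose exit $j$ is taken. Since $m_1<\dots<m_k$, the word at threshold $m_j$ is $w_{<t_j}\mathbf 1z_j\in L$. At any higher threshold it is $w_{\le t_j}z_j\notin L$. So $\rho=m_j$ by (1). With no exit, $\rho=1$. Therefore
$$V^*=\beta^k+\sum_{j=1}^k\beta^{j-1}(1-\beta)\,\beta^{k-j+1}=v+h_k(v).$$

### C.2 An Overestimated Chain

Let $1\le l\le k^-$ be finite. Choose $w$ with spoilable positions $t_1<\dots<t_l$, and choose
$$z_j\in K_{t_j+1}\setminus\mathbf 0^{-1}K_{t_j},\qquad z\notin K_{t_l+1}.$$
Build the chain as before, with $\beta:=(1-v)^{1/l}$. Now $b\in L$ exactly when an exit occurs. So $Z_0=v$, and $Z$ equals $m_j:=1-\beta^{l-j+1}$ at spine position $t_j$.

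At each spine position $t_j$, lower the predicates of the atoms in $w_{t_j}$ from $1$ to $m_j$.

*Decomposed Value.* Monotonicity gives $\hat V\le v$. In $D$, the controller can use $b_t$ as its guard at every step. This pays at least $Z_\tau$ for every stopping time $\tau\le\infty$. So $\hat V=v$.

*True Value.* Suppose exit $j$ is taken. Since $m_1>\dots>m_l$, the word at threshold $m_j$ is $w_{\le t_j}z_j\in L$. At any higher threshold it is letterwise contained in $w_{<t_j}\mathbf 0z_j\notin L$. So $\rho=m_j$. With no exit, $\rho=0$. Therefore
$$1-V^*=\beta^l+\sum_{j=1}^l\beta^{j-1}(1-\beta)\,\beta^{l-j+1}=1-v+h_l(1-v).$$

### C.3 Completing the Proof

*Part 1.* For $k=0$ or $l=0$, use one absorbing state with every predicate equal to $v$. Since $\mathbf 1^\omega\in L$ and $\mathbf 0^\omega\notin L$, it has $\hat V=V^*=v$.

Otherwise, C.1 and C.2 give the endpoints of the interval. Interpolate linearly between the binary and the modified predicates. By monotonicity, $\hat V$ stays equal to $v$, while $V^*$ moves continuously from $v$ to the endpoint.

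*Part 2.* Take an underestimated chain with decomposed Value $v-\varepsilon$ and an overestimated chain with decomposed Value $v$. In both constructions, replace $w$ by $\sigma^\circ w$ and shift the chosen positions by one. When $k=0$ or $l=0$, put a binary state spelling $\sigma^\circ$ before the absorbing state.

The two initial states now have identical predicates and are never revisited. Merge them into one state with two actions, one for each chain. The merged MDP has $\hat V=v$, and every decomposed policy enters the overestimated chain. Its regret is at least
$$h_k(v-\varepsilon)+h_l(1-v)-\varepsilon.$$
Let $\varepsilon\to0$, $k\uparrow k^+$ and $l\uparrow k^-$. Thm. 2 gives the matching upper bound.

*Part 3.* Let $G$ be any $s$-node graph for $\mathsf q\,\mathsf U\,\mathsf r$. The letter $\{\mathsf q\}$ is idle, and every position of $w=\{\mathsf q\}^\omega$ is both improvable and spoilable. By Thm. 1, $G$ gives the underestimated chain of Part 2 a Value of at most $v-\varepsilon$. It remains to build an overestimated chain on which $G$ attains $v$.

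Take an accepting path that reads $\{\mathsf q\}^{s+1}\mathbf 1^\omega$. Two of its nodes $n_1,\dots,n_{s+1}$ coincide, say $n_d=n_{d+c}$ with $c,d\ge1$. In C.2, choose
$$t_j:=d+jc-1,\qquad z_j:=\{\mathsf q\}^{s+1-d}\mathbf 1^\omega,\qquad z:=\mathbf 0^\omega.$$

Let the controller follow the path to $n_d$ and then repeat the cycle of length $c$. Each exit is revealed while the controller is at $n_d$, and it then follows the original accepting path from there. Its guards stay within $b_t$ unless all exits have been passed, in which case $Z_t=0$.

The payoff is therefore at least $Z_\tau$, and $\hat V^G\ge v$. Merge the two chains as in Part 2, set $v=1/2$, and let $\varepsilon\to0$ and $k,l\to\infty$. The regret tends to $\ln2$. ∎

## D. Proof of Theorem 4

*Part 1.* Take states $A$, $B$ and $C$ with true atoms $\{\mathsf q_1,\mathsf q_2\}$, $\{\mathsf q_2\}$ and $\{\mathsf q_1,\mathsf r\}$, respectively. From $A$, move to $C$ with probability $\varepsilon$ and to $B$ otherwise. From $B$, return to $A$. State $C$ is absorbing.

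Almost every trajectory from $A$ has the form $(AB)^nAC^\omega$. At its last $A$, the formula $\mathsf q_1\mathsf U\mathsf r$ holds, and $\mathsf q_2$ has held throughout. So $V^*(A)=1$.

In (6), $V_1(B)=0$ and $V_1(C)=1$, so $V_1(A)=\varepsilon$. Also $V_2(C)=0$ and $V_2(B)=V_2(A)$. Hence
$$V_2(A)=\max\{\varepsilon,\,(1-\varepsilon)V_2(A)\},$$
whose only solution is $\varepsilon$.

*Part 2.* For $S\subseteq[N]$, write $Q_S:=\{\mathsf q_i:i\in S\}$. A word satisfies $\mathsf p_N$ exactly when there are times $0=t_{N+1}\le t_N\le\dots\le t_1$ such that each $\mathsf q_j$ holds on $[t_{j+1},t_j]$ and $\mathsf r$ holds at $t_1$. We claim that
$$Q_{[N]}\,Q_S\,Q_{\{i\}}\,\mathbf 1^\omega\in L\iff i\in S.\tag{7}$$
If the word is in $L$, then $t_1\ge3$, so one of the intervals contains both times $1$ and $2$. Its index must be $i$ and must lie in $S$. Conversely, if $i\in S$, take $t_j=0$ for $j>i$ and $t_j=3$ for $j\le i$.

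Let the Markov chain spell the word in (7). It draws $S$ uniformly among the sets of size $N/2$ at time $1$, and draws $i$ uniformly from $S$ at time $2$. Then $V^*=1$.

For a node $n$ of $G$, let $T_n$ be the set of $i$ such that some accepting path from $n$ reads $Q_{\{i\}}\mathbf 1^\omega$. The controller chooses $n_2$ at time $1$, before $i$ is drawn. If its first two guards are true, then $T_{n_2}\subseteq S$ by (7). Success also requires $i\in T_{n_2}$. So (3) gives
$$\hat V^G\le\frac2N\,\mathbb E\,Y,\qquad Y:=\max\big(\{0\}\cup\{|T_n|:T_n\subseteq S\}\big).$$

A fixed set $T$ lies in $S$ with probability at most $2^{-|T|}$. A union bound over the $s$ nodes now gives
$$\mathbb E\,Y=\sum_{j\ge1}\mathbb P(Y\ge j)\le\sum_{j\ge1}\min\{1,s2^{-j}\}\le\log_2s+2.\qquad∎$$

## E. Relation to the Discounted Equations

Given the Values of its children, the game value of a Reach-Avoid node is the least solution of its equation in $[0,1]^{\mathcal X}$. For an Avoid node, it is the greatest solution [15].

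For a Reach-Avoid node, write $\mathcal BV:=\min\{q,\max\{\tilde r,V^+\}\}$. The discounted operator of [1], [3] satisfies
$$\mathcal B^\gamma V=(1-\gamma)\min\{\tilde r,q\}+\gamma\,\mathcal BV\ \le\ \mathcal BV.$$
Its fixed point $V^\gamma$ therefore lies below the least solution. Every limit point of $V^\gamma$ as $\gamma\to1$ solves $V=\mathcal BV$. So $V^\gamma$ converges to the least solution. The Avoid case is symmetric. Since $V^\gamma$ is $1$-Lipschitz in $\tilde r$, convergence passes from children to parents.

On a recurrence loop, the game value is the greatest fixed point of the composed Reach-Avoid solution maps [15]. These maps are monotone and continuous, so it is the limit of the finite-recurrence iteration of [1]. We do not use the discounted Reach-Avoid-Loop operator of [1]. With one target and $q\equiv1$, that operator reduces to $(1-\gamma)r+\gamma V^+$. Its fixed point then tends to the optimal long-run average of $r$, which can differ from the recurrence Value.
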